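# A Short Proof of a Corrected Regret Bound for CMAB-Based Dynamic Truth Discovery in Mobile Crowdsensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—The CMAB-DTD framework of Liu *et al.* recruits $K$ of $I$ crowdsensing workers per round under a budget $B$ and pays them critical prices. Its main theorem asserts a regret of $\mathcal O(IK^3\ln(B+IK^2\ln(IK^2)))$. We show that this statement is false as printed: the benchmark pays only the bids, and the regret against it can be linear in $B$. We then give a short, self-contained proof for the corrected benchmark, which knows the worker qualities and also pays critical prices. For the unchanged algorithm, the expected regret is $\mathcal O(IK\ln B)$, which implies the claimed order. The same bound holds for the original benchmark if the algorithm pays the bids too. We assume bounded independent quality observations, positive worker revenues, a gap between the $K$-th and $(K+1)$-th revenue-cost ratios, and a constant expected utility for the best $K$ workers. The proof uses Hoeffding's inequality once, followed by two counting arguments.**

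***Index Terms*—Mobile crowdsensing, combinatorial multi-armed bandit, critical payment, budget constraint, regret bound.**

## I. Introduction

A mobile crowdsensing (MCS) platform buys data from workers whose quality it does not know in advance. It must learn whom to recruit while spending a limited budget. Liu *et al.* [1] address this task with CMAB-DTD, which joins a combinatorial multi-armed bandit (CMAB) to dynamic truth discovery (DTD). Workers are ranked by an upper confidence bound (UCB) on revenue per unit bid, and the top $K$ receive critical payments. The main result, [1, Theorem 2], states that the regret is

$$\mathcal O\big(IK^3\ln(B+IK^2\ln(IK^2))\big).\tag{1}$$

The argument in [1] attaches auxiliary counters to the workers and takes a union bound over $2K$ sample sizes at once. It then solves an implicit inequality for the number of rounds. It also has two gaps concerning payments.

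First, the benchmark in [1, Eq. (18)] pays the bids, whereas the bound on the number of rounds uses critical prices. The difference is a term linear in $B$, which is dropped in the last inequality of [1, Eq. (48)]. Second, [1, Eq. (47)] treats the prices computed from UCB indices as though they were computed from the true qualities. The first gap requires a change in the statement, and the second requires an additional argument.

### A. Contributions of Our Work

We do not prove [1, Theorem 2] verbatim, because it is false. Under Assumptions 1–3 below, which make explicit the conditions used in the analysis of [1], we obtain the following results.

- *Short Proof of the Corrected Theorem:* If the benchmark pays critical prices, the unchanged algorithm has expected regret $\mathcal O(IK\ln B)$. If the algorithm and the benchmark both pay the bids, the same bound holds. Thus (1) holds under either consistent accounting, with $K$ in place of $K^3$ (Theorem 1).
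- *Payment Control by Counting:* Once the winners have been sampled a constant factor more often than the runner-up, valid confidence intervals force their payments to be at most the known-quality prices (Lemma 2). This closes the second gap without summing estimation errors.
- *Necessity of the Correction:* Under the original definition, the regret is linear whenever one of the best $K$ workers bids below the payment cap and has a larger revenue-cost ratio than the $K$-th (Theorem 2).

### B. Paper Organization

Section II reviews related work. Section III describes the system, and Section IV states the assumptions and defines regret. Section V contains the proofs, and Section VI concludes.

## II. Related Work

Combining UCB indices with critical payments under a budget goes back at least to Gao *et al.* [2] and Xiao *et al.* [3]. The counter-based analysis in [1] follows the approach that Gai *et al.* [4] developed from the UCB analysis of Auer *et al.* [5]. Zhou and Tomlin [6] used this approach for budgeted bandits with multiple plays, together with two-sided estimates of the stopping time. Their costs are exogenous, so no auction price has to be controlled.

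For matroid bandits, Kveton *et al.* [7] compared each wrongly chosen item with a single omitted optimal item. Their model has a fixed horizon and no payments. Lemma 1 below uses the simplest case of their exchange argument with the standard confidence estimate of [5]. These ideas account for the saving of $K^2$, and they are not new here.

The closest work on payments is that of Feng *et al.* [8]. For single-slot advertising auctions with a fixed horizon, static values and a positive gap, they proved that UCB earns linearly more than the auction with known click rates. The reason is that the rarely sampled runner-up retains a large optimistic bonus. Rashid *et al.* [9] also discuss this effect. Lemma 2 rests on the same observation. We need only the sign of the price difference, rather than its size, and so a comparison of two sample counts is enough.

In summary, our contribution is to correct the statement in [1] and to reduce its proof, including the payments and the random stopping time, to a count of exceptional rounds.

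## III. System Overview

There are $I$ workers, $N$ sensing tasks, and a number of winners $K$ with $1\le K<I$. Worker $i$ has a fixed bid $b_i\in[c_{\min},c_{\max}]$, where $c_{\min}>0$, and a known mean privacy level $\bar\sigma_i$. The budget satisfies $B\ge Ic_{\max}$. Put $\gamma=c_{\max}/c_{\min}$.

When worker $i$ is selected in round $t$, the platform observes a duration $\tau_i^t$ and error levels $\xi_{i,1}^t,\dots,\xi_{i,N}^t$. They determine the quality observation

$$q_i^t=L\tau_i^t+\sqrt{\frac{2}{\pi D}}\cdot\frac1N\sum_{n=1}^N\xi_{i,n}^t,$$

where $L$ bounds the slope of the ground truth and $D$ is the number of samples per task. Let $q_i$ be the mean of this observation. The worker's revenue and revenue-cost ratio are

$$a_i=\frac RK-q_i-\bar\sigma_i,\qquad r_i=\frac{a_i}{b_i},$$

where $R$ is the platform's income per round. The platform's utility $u^t\le R$ in round $t$ is $R$ minus a nonnegative multiple of the mean absolute error of truth discovery.

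## IV. Design Details and Problem Formulation

### A. Worker Selection and Payment

We recall the algorithm of [1, Section V]. Round 1 selects all workers and pays each of them $c_{\max}$. After round $t$, let $\kappa_i^t$ be the number of selections of worker $i$, and let $\bar q_i^t$ be the mean of its observations. The total number of selections is $S_t=I+K(t-1)$. The confidence radius of [1, Eq. (21)] can be written as

$$Q_i^t=\frac{\rho_t}{\sqrt{\kappa_i^t}},\qquad 
\rho_t^2=(K+1)\left[L^2(A^\tau)^2\ln t+\frac{2(A^\xi)^2}{\pi DN}\ln(NS_t)\right],$$

where $A^\tau$ and $A^\xi$ are the ranges of the durations and error levels.

In round $t+1$, the winning set $\mathcal K^{t+1}$ consists of the $K$ workers with the largest indices

$$X_i=\frac{R/K-\bar q_i^t-\bar\sigma_i+Q_i^t}{b_i},$$

with ties broken by any fixed rule. Winner $i$ receives the critical payment

$$p_i=\min\left\{c_{\max},\ \frac{b_iX_i}{\max_{j\notin\mathcal K^{t+1}}X_j}\right\}.\tag{2}$$

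If the total payment is at least the remaining budget, the round is not executed and the process stops. Let $\omega$ be the number of executed rounds.

### B. Assumptions

*Assumption 1 (Observations):* The $N+1$ quantities observed at a selection are independent. The duration lies in a fixed interval of length $A^\tau$, and each error level lies in a fixed interval of length $A^\xi$. Successive selections of a worker reveal successive terms of an i.i.d. sequence of such vectors. Every possible observation satisfies $R/K-q_i^t-\bar\sigma_i>0$.

*Assumption 2 (Gap):* With the workers labeled so that $r_1\ge\dots\ge r_I$, we have $\Delta=r_K-r_{K+1}>0$. Write $\mathcal K^*=\{1,\dots,K\}$.

*Assumption 3 (Utility):* There are constants $u^*>0$ and $\nabla\ge0$ with the following property. Given the history before round $t$, the expectation of $u^t$ equals $u^*$ if $\mathcal K^t=\mathcal K^*$, and is at least $u^*-\nabla$ otherwise.

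*Remark 1:* Assumption 1 is what the concentration step and the payment rule of [1] require. The constants $\Delta$ and $\nabla$ correspond to $\Delta_{\min}$ and $\bigtriangledown_{\max}$ in [1, Eq. (26)], and $\mathcal K^*$ is the reference set of that analysis. As in that analysis, the error levels are treated as observed. If they are replaced by clipped estimates satisfying Assumption 1, then $q_i$ must be read as the mean of the resulting observation.

### C. Problem Formulation

The cost of recruiting $\mathcal K^*$ for one round is, at the bids and at the known-quality critical prices respectively,

$$C_{\rm bid}=\sum_{i\le K}b_i,\qquad C_{\rm crit}=\sum_{i\le K}\min\left\{c_{\max},\frac{a_i}{r_{K+1}}\right\}.$$

Since $a_i=b_ir_i$, we have $Kc_{\min}\le C_{\rm bid}\le C_{\rm crit}$.

*Definition 1 (Regret):* The expected regret against a benchmark that pays $C$ per round is

$$\mathrm{Reg}(B;C)=\frac{Bu^*}{C}-\mathbb E\sum_{t=1}^{\omega}u^t.$$

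The definition printed in [1] takes $C=C_{\rm bid}$. The lower bound on $\omega$ in [1] instead uses $\sum_{i\le K}a_i/r_{K+1}$, which is at least $C_{\rm crit}$. An upper bound for $C_{\rm crit}$ therefore covers that benchmark as well.

## V. Performance Analysis

### A. Upper Bound on Regret

Define

$$V=L^2(A^\tau)^2+\frac{2(A^\xi)^2}{\pi DN},\qquad 
\bar\rho^{\,2}=(K+1)V\ln\frac{NB}{c_{\min}},\qquad 
\ell=\frac{4\bar\rho^{\,2}}{(c_{\min}\Delta)^2}.$$

All indices are positive, so every payment lies in $[c_{\min},c_{\max}]$. Hence $t\le S_t\le B/c_{\min}$ for $t\le\omega$, which gives

$$\rho_t^2\ge(K+1)V\ln t\quad(t\ge1),\qquad \rho_t\le\bar\rho\quad(t\le\omega).\tag{3}$$

Call round $t+1$ *accurate* if $|\bar q_i^t-q_i|\le\frac34Q_i^t$ for every worker $i$. Omitting the time superscript, an accurate round satisfies

$$a_i+\tfrac14Q_i\ \le\ b_iX_i\ \le\ a_i+\tfrac74Q_i\qquad\text{for all }i.\tag{4}$$

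Call an executed round *regular* if it is accurate and selects $\mathcal K^*$. Let $H$ be the number of executed rounds that are not regular, including round 1.

*Lemma 1:* $\mathbb E H\le I(11+\ell)$.

*Proof:* We first count inaccurate rounds. There are none if $V=0$, so let $V>0$. Hoeffding's inequality [10] states that a sum of independent variables with ranges of lengths $w_k$ deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum_kw_k^2)$.

For the mean of a worker's first $n$ observations, $\sum_k w_k^2=V/n$. By (3), this mean differs from $q_i$ by more than $3\rho_t/(4\sqrt n)$ with probability at most

$$2\exp\left(-\frac{9\rho_t^2}{8V}\right)\le2t^{-9(K+1)/8}\le 2t^{-9/4}.$$

Summing over $i\le I$, $n\le t$ and $t\ge1$, the expected number of inaccurate rounds is at most $2I\sum_{t\ge1}t^{-5/4}\le10I$.

Next, suppose that an executed accurate round does not select $\mathcal K^*$. Then it selects some $j>K$ and omits some $i\le K$. By (3) and (4),

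$$r_K\le X_i\le X_j\le r_{K+1}+\frac{2\bar\rho}{c_{\min}\sqrt{\kappa_j}},$$

so $\kappa_j\le\ell$. The positive integer $\kappa_j$ increases whenever $j$ is selected, so each $j$ accounts for at most $\ell$ such rounds. Adding round 1 gives $\mathbb EH\le1+10I+I\ell\le I(11+\ell)$. ■

*Lemma 2:* At most $49\gamma^2H$ regular rounds cost more than $C_{\rm crit}$.

*Proof:* Consider the $m$-th regular round, where $m\ge49\gamma^2H$, and fix $i\le K$. Worker $i$ was selected in round 1 and in every earlier regular round, so $\kappa_i\ge m$. Worker $K+1$ is never selected in a regular round, so $\kappa_{K+1}\le H$. Therefore $7\gamma Q_i\le Q_{K+1}$.

Also, $a_{K+1}\le\gamma a_i$ because $r_{K+1}\le r_i$. Now (4) gives

$$\frac{X_i}{r_i}\le1+\frac{7Q_i}{4a_i}\le1+\frac{Q_{K+1}}{4a_{K+1}}\le\frac{X_{K+1}}{r_{K+1}}.$$

Since worker $K+1$ loses this round, (2) yields

$$p_i\le\min\left\{c_{\max},\frac{b_iX_i}{X_{K+1}}\right\}\le\min\left\{c_{\max},\frac{a_i}{r_{K+1}}\right\}.$$

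Summing over $i\le K$ shows that the round costs at most $C_{\rm crit}$. ■

*Theorem 1:* Under Assumptions 1–3, CMAB-DTD satisfies

$$\mathrm{Reg}(B;C_{\rm crit})\le I\,(50\gamma^3u^*+\nabla)\left(12+\frac{4(K+1)V}{(c_{\min}\Delta)^2}\ln\frac{NB}{c_{\min}}\right).\tag{5}$$

If (2) is replaced by $p_i=b_i$, the same bound holds for $\mathrm{Reg}(B;C_{\rm bid})$.

*Proof:* Let $C=C_{\rm crit}$ in the first case and $C=C_{\rm bid}$ in the second. Lemma 1 uses the payments only through their range, so it applies in both cases. At most $49\gamma^2H$ regular rounds cost more than $C$, by Lemma 2 in the first case and trivially in the second.

Round 1 costs $Ic_{\max}$, every later round costs at most $Kc_{\max}$, and at most $Kc_{\max}$ remains unspent. Thus

$$B\le\omega C+Ic_{\max}+(1+49\gamma^2)HKc_{\max}.$$

Dividing by $C\ge Kc_{\min}$ gives

$$\frac BC-\omega\le\gamma I+50\gamma^3H.$$

The history before round $t$ determines both $\mathcal K^t$ and whether $t\le\omega$, and $\omega$ is bounded. Conditioning round by round, Assumption 3 gives $\mathbb E\sum_{t\le\omega}u^t\ge u^*\mathbb E\omega-\nabla\,\mathbb EH$. Consequently,

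$$\mathrm{Reg}(B;C)\le u^*\left(\frac BC-\mathbb E\omega\right)+\nabla\,\mathbb EH\le(50\gamma^3u^*+\nabla)(I+\mathbb EH).$$

Lemma 1 now gives (5). ■

*Remark 2:* As in (1), regard all parameters other than $I$, $K$ and $B$ as constants. Then (5) is $\mathcal O(IK\ln B)$, which implies the order (1). For the unchanged algorithm and the printed definition of regret, we have the identity

$$\mathrm{Reg}(B;C_{\rm bid})=Bu^*\left(\frac1{C_{\rm bid}}-\frac1{C_{\rm crit}}\right)+\mathrm{Reg}(B;C_{\rm crit}).$$

Theorem 1 thus also proves the bound of [1] with its omitted linear term restored.

### B. Necessity of the Correction

We now show that a linear term is unavoidable under the printed definition. This subsection is not needed for Theorem 1. For $\varepsilon\ge0$, put

$$C_\varepsilon=\sum_{i\le K}\min\left\{c_{\max},\frac{a_i}{r_K+\varepsilon}\right\}.$$

*Theorem 2:* Under Assumptions 1–3, CMAB-DTD with the payments (2) satisfies

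$$\liminf_{B\to\infty}\frac{\mathrm{Reg}(B;C_{\rm bid})}{B}\ge u^*\left(\frac1{C_{\rm bid}}-\frac1{C_0}\right).$$

The right-hand side is positive whenever some $i\le K$ has $r_i>r_K$ and $b_i<c_{\max}$.

*Proof:* Fix $\varepsilon>0$ and let $m_\varepsilon=4\bar\rho^{\,2}/(c_{\min}\varepsilon)^2$. In the $m$-th regular round with $m\ge m_\varepsilon$, we have $\kappa_K\ge m$. Then (3) and (4) give $X_K\le r_K+\varepsilon$.

Every loser has index at most $X_K$, and every winner has $b_iX_i\ge a_i$. By (2), such a round costs at least $C_\varepsilon$. Hence $\omega\le H+m_\varepsilon+B/C_\varepsilon$. Assumption 3, the bound $u^t\le R$ and Lemma 1 now give

$$\mathbb E\sum_{t\le\omega}u^t\le u^*\mathbb E\omega+R\,\mathbb EH\le\frac{Bu^*}{C_\varepsilon}+\mathcal O_\varepsilon(\ln B).$$

Letting $B\to\infty$ and then $\varepsilon\to0$ proves the inequality.

Finally, the $i$-th term of $C_0$ is $\min\{c_{\max},b_ir_i/r_K\}\ge b_i$, and this inequality is strict under the stated condition. ■

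*Example 1:* Take $I=3$, $K=2$, $c_{\min}=1$, $c_{\max}=3$, and bids $(1,2,3)$ equal to the true costs. Let the ground truth be constant, and let the workers be independent and statistically identical, with bounded independent observations and fresh noise in each round.

For sufficiently large $R$, Assumptions 1–3 hold with ratios $(a,a/2,a/3)$ for some $a>0$. All pairs of workers give the same expected utility, so the cheapest pair $\mathcal K^*=\{1,2\}$ is optimal. Here $C_{\rm bid}=3$ and $C_0=4$, and therefore

$$\mathrm{Reg}(B;C_{\rm bid})\ge\left(\tfrac1{12}-o(1)\right)u^*B,$$

which contradicts (1). If the observations are deterministic, the failure can be seen directly. All radii vanish, and every round after the first costs $6$, while the benchmark pays $3$.

## VI. Conclusion

The regret theorem for CMAB-DTD fails as printed because its benchmark does not pay the auction's markup. Under Assumptions 1–3, charging the algorithm and the benchmark by the same rule gives expected regret $\mathcal O(IK\ln B)$, for both critical payments and payments at the bids. The proof counts the rounds with inaccurate estimates or wrong winners, and shows that overpayment occurs in at most a constant multiple of that number of further rounds.
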